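\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf A sharp inequality for nondecreasing directionally convex functions of independent negative binomial and related random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a study prompted by Chv\'atal's theorem, Guo, Tao and Hu showed that a negative binomial variable of shape $r$ is at most its mean with probability at least $(r/(r+1))^r$. We prove the same sharp bound for every integrable, nondecreasing, directionally convex function of independent integrable variables whose indices add up to $r$. Here a compound negative binomial variable of shape $s$ with arbitrary nonnegative summands has index $s$, an NWUE variable has index $1$, and a variable with a $1/s$-concave distribution function has index $s$. The functions covered include sums and, for nonnegative variables, all polynomials with nonnegative coefficients. The bound comes from an inequality between $P(X<t)$ and $E[X\mid X<t]$, at thresholds on both sides of the mean, which we show to be preserved by such functions.
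\end{abstract}

\section{Introduction and main results}

Among the binomial distributions with $n\geq2$ trials and an integer mean, the one least likely to stay at or below its mean is the one whose mean is nearest to $2n/3$. This is Chv\'atal's theorem; see Janson \cite{Ja21}, Barabesi et al. \cite{BPR23} and Sun \cite{Su21}.

The theorem has led several authors to compute the infimum of $P(X\leq E[X])$ over other parametric families (see, e.g., \cite{HLZZ23,LHZ23,LXH23}). For $r>0$ and $0<p\leq1$, write $NB(r,p)$ for a random variable with
$$
P(NB(r,p)=k)=\binom{r+k-1}{k}p^r(1-p)^k,\quad k=0,1,2,\ldots,
$$
and call $r$ its shape. Guo, Tao and Hu \cite{GTH23} settled a conjecture recorded in \cite{LXH23} by proving that
\begin{equation}\label{GTH}
\inf_{0<p\leq1}P\big(NB(r,p)\leq E[NB(r,p)]\big)=\Big(\frac r{r+1}\Big)^r .
\end{equation}
Their proof uses the explicit form of the distribution function. The constant in (\ref{GTH}) also occurs in three nonparametric settings.

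\begin{itemize}
\item If the distribution function $G$ of an integrable $X$ is such that $G^{1/r}$ is concave on $\{G>0\}$, then $P(X\leq E[X])\geq(r/(r+1))^r$. This is the one-dimensional form of Gr\"unbaum's inequality (Gr\"unbaum \cite{Gr60}; see Fradelizi et al. \cite{FLLMT25} for recent extensions).

\item An integrable $X\geq0$ is \emph{new worse than used in expectation} (NWUE) if $E[(X-s)^+]\geq E[X]P(X>s)$ for all $s\geq0$. For such a variable the bound holds with $r=1$ (Haines and Singpurwalla \cite{HS74}). Examples are the integrable variables with decreasing failure rate and the integrable compound geometric variables (Brown \cite{Br90}).

\item A sum $S$ of $n$ independent nonnegative variables of mean one satisfies $P(S<E[S]+1)\geq(n/(n+1))^n$. This sharp form of a conjecture of Feige \cite{Fe06} is due to Fu et al. \cite{FHW26} and Nie and Wei \cite{NW26}. Ling \cite{Li26} proved Samuels' conjecture, which allows any means and any positive excess over $E[S]$, and Han and Nie \cite{HN26} refined it in terms of $E[S\mid S<t]$.
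\end{itemize}

None of these gives (\ref{GTH}) for general $r$. The first excludes nonconstant discrete variables, and the second concerns $r=1$. The bounds in the third tend to zero with the excess over the mean; applied to many small pieces of an infinitely divisible variable, they give the smaller constant $1/e$.

In this paper we place (\ref{GTH}) and the first two results inside one inequality, which holds for nonlinear functions of several independent variables. Let $X$ be integrable and $r\in(0,\infty]$. We say that $X$ \emph{has index $r$} in each of the following cases.
\begin{itemize}
\item[(a)] $r<\infty$ and $X$ is distributed as $Y_1+\cdots+Y_N$, where $N=NB(r,p)$ for some $p$, and $Y_1,Y_2,\ldots$ are i.i.d., nonnegative, integrable and independent of $N$.
\item[(b)] $r=1$ and $X$ is NWUE.
\item[(c)] The distribution function $G$ of $X$ is $1/r$-concave, that is, $G^{1/r}$ (or $\log G$, if $r=\infty$) is concave on $\{G>0\}$.
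\item[(d)] $r=\infty$ and $X$ is infinitely divisible, with L\'evy measure carried by $(0,\infty)$.
\end{itemize}
A continuous function $\varphi:\mathbb R^n\to\mathbb R$ is \emph{nondecreasing and directionally convex} if, for every coordinate vector $e_i$ and every $a>0$, the increment $\varphi(x+ae_i)-\varphi(x)$ is nonnegative and is nondecreasing in each coordinate of $x$. For $\varphi\in C^2$ this means that all partial derivatives of first and second order are nonnegative. Examples are $x_1+\cdots+x_n$ and the polynomials in $x_1^+,\ldots,x_n^+$ with nonnegative coefficients.

Our first result is the following. When $r=\infty$, the right-hand sides are read as limits.

\begin{thm}\label{main}
Let $X_1,\ldots,X_n$ be independent with indices $r_1,\ldots,r_n\in(0,\infty]$, and put $r=r_1+\cdots+r_n$. Let $\varphi$ be nondecreasing and directionally convex, and suppose that $W=\varphi(X_1,\ldots,X_n)$ is integrable. Then
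\begin{equation}\label{mean}
P(W\leq E[W])\geq\Big(\frac r{r+1}\Big)^r .
\end{equation}
If $W\geq0$, then
\begin{equation}\label{kappa}
P(W\leq\kappa E[W])\geq\Big(\frac{\kappa r}{\kappa r+1}\Big)^r\quad\text{for all }\kappa\geq1 .
\end{equation}
Whatever the sign of $W$, for every real $t$ with $P(W<t)>0$,
\begin{equation}\label{allt}
P(W<t)\geq\left(1+\frac1r\cdot\frac{E[W]-E[W\mid W<t]}{t-E[W\mid W<t]}\right)^{-r}.
\end{equation}
For every choice of $r_1,\ldots,r_n$, the constants in (\ref{mean}) and (\ref{kappa}) are best possible, and equality can occur in (\ref{allt}) for any prescribed value of $P(W<t)\in(0,1)$.
\end{thm}

\begin{rem}
(i) With $n=1$, $Y_j\equiv1$ and $\varphi(x)=x$ we recover the lower bound in (\ref{GTH}). The theorem shows that it survives when the unit summands are replaced by arbitrary nonnegative integrable ones. It also holds for every polynomial with nonnegative coefficients, of any degree, in independent negative binomial variables of total shape $r$.

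(ii) If $S$ is a sum of $n$ independent NWUE variables with arbitrary means, then
$$
P(S\leq E[S])\geq\Big(\frac n{n+1}\Big)^n .
$$
Geometric summands show that this is sharp. For NWUE variables, therefore, the constant of \cite{FHW26,NW26} is available with no excess over the mean.

(iii) Monotonicity of $\varphi$ is not enough: for $W=\min\{NB(r,p),1\}$ we have $P(W\leq E[W])=p^r$, which can be arbitrarily small. Monotonicity together with ordinary convexity is not enough either. Let $W$ be the maximum of two independent copies of $NB(r/2,p)$. Then $E[W]<1$ at $p=r/(r+1)$, and hence also for some smaller $p$. For this $p$, $P(W\leq E[W])=p^r<(r/(r+1))^r$.
\end{rem}

Theorem \ref{main} rests on the fact that (\ref{allt}) passes from the arguments of $\varphi$ to its value, with no further assumption on their distributions. For $0<u\leq1$ put
$$
\psi_r(u):=r(u^{-1/r}-1)\quad(0<r<\infty),\qquad\psi_\infty(u):=-\log u .
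$$
Let $\C_r$ be the class of integrable random variables $X$ such that
\begin{equation}\label{class}
E[X]-E[X\mid X<t]\geq\psi_r\big(P(X<t)\big)\,\big(t-E[X\mid X<t]\big)
\end{equation}
whenever $P(X<t)>0$. Thus (\ref{allt}) says exactly that $W\in\C_r$.

\begin{thm}\label{closure}
Let $X_1,\ldots,X_n$ be independent with $X_i\in\C_{r_i}$, $r_i\in(0,\infty]$. If $\varphi$ is nondecreasing and directionally convex and $W=\varphi(X_1,\ldots,X_n)$ is integrable, then $W\in\C_{r_1+\cdots+r_n}$. In particular, $X_1+\cdots+X_n\in\C_{r_1+\cdots+r_n}$.
\end{thm}

\begin{rem}
The two differences in (\ref{class}) are the quantities tracked by Ling \cite{Li26} and by Han and Nie \cite{HN26}. For a single nonnegative infinitely divisible variable $W$, the bounds (\ref{mean}) and (\ref{kappa}) with $r=\infty$ follow from their results by a limit, and we do not claim this case as new. Their proofs delete or cap a suitably chosen summand. We instead turn (\ref{class}) into an integral inequality for monotone functions (Lemma \ref{functional}) and apply it to one coordinate at a time. This general plan is the one used by Block and Savits \cite{BS76}, with a different integral inequality, for convolutions of distributions with increasing failure rate average.
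\end{rem}

\section{Proof of Theorem \ref{closure}}

We fix some notation, establish four lemmas, and then prove the theorem. For an integrable $X$ with mean $m$, put
\begin{align*}
F_X(t)&:=P(X<t),& H_X(t)&:=E[(t-X)^+],\\
D_X(t)&:=E[(m-X)\one_{\{X<t\}}],& R_X(t)&:=E[(X-t)^+].
\end{align*}
Since $D_X=H_X+(m-t)F_X$ and $m-t=R_X-H_X$, we have
\begin{equation}\label{DHR}
D_X=(1-F_X)H_X+F_XR_X .
\end{equation}
Let $\chi_r(u):=\psi_r(u)-(1-u)$. As $\psi_r(u)\geq-\log u$, we have $\chi_r>0$ on $(0,1)$, and $\C_r\subset\C_\infty$. Condition (\ref{class}) is trivial if $F_X(t)=1$. In general it is equivalent to each of
\begin{align}
D_X(t)&\geq\psi_r(F_X(t))\,H_X(t),\label{CD}\\
F_X(t)R_X(t)&\geq\chi_r(F_X(t))\,H_X(t).\label{CR}
\end{align}

In the four lemmas, $r\in(0,\infty]$ is fixed, $\alpha:=1/r\geq0$, and $U$ is uniform on $(0,1)$. Define on $[0,1]$
$$
K_0(u):=u^{1+\alpha},\qquad L_0(u):=u\int_u^1v^{\alpha-1}dv\quad(L_0(0):=0).
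$$
Then $L_0(1)=0$, and on $(0,1)$
\begin{equation}\label{model}
L_0=\psi_rK_0,\qquad uL_0'=L_0-K_0,\qquad uL_0''=-K_0'.
\end{equation}
For $r<\infty$, call a pair $(\gamma,\beta)$ \emph{$r$-admissible} if $0<\gamma\leq1$ and $\beta=r(\gamma-1-\log\gamma)$. The only $\infty$-admissible pair is $(1,0)$. Note that $\beta\geq0$, and that $(1,0)$ is admissible for every $r$.

\begin{lem}\label{convex}
Let $X\in\C_r$ take its values in an interval $I$, and let $\xi:I\to\mathbb R$ be nondecreasing and convex. If $\xi(X)$ is integrable, then $\xi(X)\in\C_r$.
\end{lem}

\begin{proof}
We may assume that $X$ is not constant. If $I$ has a largest point $t$, then $P(X=t)=0$. Otherwise we would have $0<F_X(t)<1$ and $R_X(t)=0<H_X(t)$, contrary to (\ref{CR}). So we may also assume that $I$ has no largest point, and then $\xi$ is continuous on $I$.

Suppose that $0<P(\xi(X)<s)<1$, and let $t$ be the smallest point with $\xi(t)=s$. Then $t$ is interior to $I$, and $\{\xi(X)<s\}=\{X<t\}$. The left derivative $a$ of $\xi$ at $t$ is positive, and $\xi(x)\geq s+a(x-t)$ on $I$. Hence $R_{\xi(X)}(s)\geq aR_X(t)$ and $H_{\xi(X)}(s)\leq aH_X(t)$. So (\ref{CR}) for $X$ at $t$ implies (\ref{CR}) for $\xi(X)$ at $s$.
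\end{proof}

\begin{lem}\label{quantile}
Let $Q:(0,1)\to\mathbb R$ be nondecreasing with $Q(U)\in\C_r$. Put $m:=\int_0^1Q$ and
$$
L(u):=\int_0^u(m-Q(v))\,dv,\qquad K(u):=\int_0^u(Q(u)-Q(v))\,dv .
$$
Then $\sigma:=L/L_0$ is nonnegative, nondecreasing and locally Lipschitz on $(0,1)$, and
\begin{equation}\label{Ksigma}
K(u)+uL_0(u)\sigma'(u)=\sigma(u)K_0(u)\quad\text{for a.e. }u .
\end{equation}
\end{lem}

\begin{proof}
The function $L$ is concave and vanishes at $0$ and $1$. So $\sigma$ is nonnegative and locally Lipschitz. We claim that
\begin{equation}\label{LK}
L(u)\geq\psi_r(u)K(u),\quad0<u<1 .
\end{equation}
Put $X=Q(U)$, $t=Q(u)$, $u_1=P(X<t)$ and $u_2=P(X\leq t)$. Then $u_1\leq u\leq u_2$ and $K(u)=H_X(t)$. If $u_1=0$, then $K(u)=0$ and (\ref{LK}) is clear. Let $u_1>0$. Since $D_X=L\circ F_X$, condition (\ref{CD}) at $t$, and at points decreasing to $t$, shows that the function $L(\cdot)-H_X(t)\psi_r(\cdot)$ is nonnegative at $u_1$ and $u_2$. This function is concave, so it is nonnegative at $u$, which proves (\ref{LK}).

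We have $uL'=L-K$ a.e. By (\ref{model}),
$$
uL_0\sigma'=(L-K)-\sigma(L_0-K_0)=\sigma K_0-K=\frac L{\psi_r}-K\geq0\quad\text{a.e.}
$$
This gives both (\ref{Ksigma}) and the monotonicity of $\sigma$.
\end{proof}

\begin{lem}\label{modelineq}
Let $(\gamma,\beta)$ be $r$-admissible, and let $g:[0,1]\to(0,\infty)$ be Lipschitz and nonincreasing. Put $c(v):=\int_0^vg\big/\big(v\int_0^1g\big)$ for $0<v\leq 1$. Then
\begin{equation}\label{A}
\int_0^1g\,(\log c-\beta)^+\,dK_0\leq\gamma\int_0^1(-g')L_0\,dv .
\end{equation}
\end{lem}

\begin{proof}
By homogeneity we may assume that $\int_0^1g=1$. Then $c$ is bounded and nonincreasing, $c(1)=1$, and $g=(vc)'=c+vc'$. Two integrations by parts and (\ref{model}) give
$$
\int_0^1(-g')L_0\,dv=\int_0^1(g-1)L_0'\,dv=-\int_0^1(vc-v)L_0''\,dv=\int_0^1(c-1)\,dK_0 .
$$
Let $b:=e^\beta\geq1$ and $\Psi(x):=\int_1^x(\log y-\beta)^+dy$ for $x\geq1$. Then $x\Psi'(x)-\Psi(x)=(x-b)^+$. Using $v\,dK_0=(1+\alpha)K_0\,dv$ and $\Psi(c(1))=0$, we get
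\begin{align*}
\int_0^1g\,\Psi'(c)\,dK_0&=\int_0^1c\,\Psi'(c)\,dK_0+(1+\alpha)\int_0^1K_0\,(\Psi\circ c)'\,dv\\
&=\int_0^1\big[(c-b)^+-\alpha\Psi(c)\big]\,dK_0 .
\end{align*}
Thus (\ref{A}) is equivalent to
\begin{equation}\label{Theta}
\int_0^1\Theta(c(v))\,dK_0(v)\geq0,\qquad\Theta(x):=\gamma(x-1)-(x-b)^++\alpha\Psi(x).
\end{equation}
If $r=\infty$, then $\Theta$ vanishes on $[1,\infty)$ and we are done.

Let $r<\infty$ and $w:=\gamma^{-r}$. Then $\log(b/w)=-r(1-\gamma)$, so $b\leq w$. Moreover $\Theta(1)=0$ and
$$
\Theta'(x)=\gamma\quad(1<x<b),\qquad\Theta'(x)=\alpha\log(x/w)\quad(x>b).
$$
So $\Theta$ increases on $[1,b]$, decreases on $[b,w]$ and increases on $[w,\infty)$. If $c\leq b$ everywhere, (\ref{Theta}) is clear. Otherwise choose $v_0\in(0,1]$ with $c(v_0)=b$, and put $\tau:=bv_0=\int_0^{v_0}g\in[v_0,1]$. Since $c(v)$ is nonincreasing and $vc(v)$ is increasing,
\begin{align*}
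b\leq c(v)\leq\tau/v&\quad\text{for }0<v\leq v_0,\\
1\leq\tau/v\leq c(v)\leq b&\quad\text{for }v_0\leq v\leq\tau,\\
1\leq c(v)\leq b&\quad\text{for }\tau\leq v\leq1 .
\end{align*}
In the first two ranges $\Theta(c(v))\geq\Theta(\min\{w,\tau/v\})$, and in the third $\Theta(c(v))\geq0$. By Fubini's theorem,
$$
\int_0^1\Theta(c)\,dK_0\geq\int_0^\tau\Theta(\min\{w,\tau/v\})\,dK_0(v)=\tau^{1+\alpha}\int_1^w\Theta'(x)x^{-1-\alpha}dx .
$$
The last integral equals
$$
r\gamma(1-b^{-\alpha})+\Big[-x^{-\alpha}\big(\log(x/w)+r\big)\Big]_{x=b}^{x=w}=r\gamma(1-b^{-\alpha})-r\gamma+r\gamma b^{-\alpha}=0 .
$$
This proves (\ref{Theta}).
\end{proof}

The next lemma is the central step. We use the convention $0\log0=0$.

\begin{lem}\label{functional}
Let $Q$ and $m$ be as in Lemma \ref{quantile}, and let $(\gamma,\beta)$ be $r$-admissible. Let $f,h:(0,1)\to[0,\infty)$ be nonincreasing. Assume that $f$ is bounded, that $\int_0^1f>0$, that $h=0$ wherever $f=0$, and that
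\begin{equation}\label{hf}
h(u)-h(v)\leq f(u)\,(Q(v)-Q(u)),\quad0<u<v<1 .
\end{equation}
Then
\begin{equation}\label{B}
\int_0^1h\log f\leq\Big(\beta+\log\int_0^1f\Big)\int_0^1h+\gamma\int_0^1(m-Q)f .
\end{equation}
\end{lem}

\begin{proof}
Taking $v=1/2$ in (\ref{hf}) shows that $h$ is integrable. So the left side of (\ref{B}) is well defined in $[-\infty,\infty)$.

Extend $f$ to $(-\infty,0]$ by the value $f(0+)$. For $\varepsilon>0$, the function $g(v)=\varepsilon+\varepsilon^{-1}\int_{v-\varepsilon}^vf$ is positive, Lipschitz and nonincreasing on $[0,1]$, and $g\geq f$. Hence (\ref{hf}) holds with $g$ in place of $f$, and $h\log f\leq h\log g$. As $\varepsilon\downarrow0$, $g\to f$ boundedly a.e. It is therefore enough to prove (\ref{B}) for such a function $g$. We do this in three steps.

\smallskip
{\it Step 1. Elimination of $h$.} Put $M:=\int_0^1g$ and
$$
\lambda(v):=\int_0^1\log\frac{g(sv)}M\,ds-\beta,\qquad J(v):=g(v)\lambda(v)^+,\qquad0\leq v\leq1 .
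$$
Both functions are Lipschitz and nonincreasing, and $(v\lambda(v))'=\log(g(v)/M)-\beta$. Jensen's inequality gives $\lambda(1)\leq-\beta\leq0$, so $J(1)=0$.

Since $g$ is continuous, summing (\ref{hf}) over fine partitions shows that $-dh\leq g\,dQ$ as measures on $(0,1)$. Also $K(u)=\int_{(0,u)}v\,dQ(v)$ for a.e. $u$. By Fubini's theorem,
\begin{align*}
\int_0^1h\Big(\log\frac gM-\beta\Big)&=h(1-)\lambda(1)+\int_{(0,1)}v\lambda(v)\,(-dh(v))\\
&\leq\int_{(0,1)}J(v)\,v\,dQ(v)=\int_0^1(-J')K .
\end{align*}
Moreover $\int_0^1(m-Q)g=\int_0^1L'g=\int_0^1(-g')L$. So it suffices to prove that
\begin{equation}\label{goal}
\int_0^1(-J')K\leq\gamma\int_0^1(-g')L .
\end{equation}
If $\lambda(0)\leq0$, then $J\equiv0$ and (\ref{goal}) holds. Assume that $\lambda(0)>0$. Then $g$ is not constant, so $\lambda(1)<0$, and the smallest zero $u_0$ of $\lambda$ lies in $(0,1)$.

\smallskip
{\it Step 2. An estimate on the intervals $[u,1]$.} For $0<u<1$ put
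$$
\delta(u):=\int_0^u\log\frac{g(v)}{g(u)}\,dv=-u^2\lambda'(u)\geq0 .
$$
Let $\rho(u):=g(u)\delta(u)L_0(u)/u$ for $0<u<u_0$, and $\rho(u):=0$ for all other $u\in[0,1)$. Since $\lambda'$ is bounded, $\rho$ is bounded and $\rho(0+)=0$. We claim that
\begin{equation}\label{tail}
\int_u^1(-J')K_0\leq\gamma\int_u^1(-g')L_0+\rho(u),\quad0\leq u<1 .
\end{equation}
For $u\geq u_0$ the left side is zero, and the case $u=0$ follows by letting $u\downarrow0$. So fix $u\in(0,u_0)$. Write $u\vee v=\max\{u,v\}$ and put
$$
g_u(v):=g(u\vee v),\qquad M_u:=\int_0^1g_u\leq g(u),\qquad c_u(v):=\frac1{vM_u}\int_0^vg_u .
$$
By Jensen's inequality,
\begin{equation}\label{delta}
\delta(u)=\int_0^1\log\frac g{g_u}\leq\log\int_0^1\frac g{g_u}=\log\Big(1+\frac{M-M_u}{g(u)}\Big)\leq\log\frac M{M_u}.
\end{equation}
Since $g_u$ is constant on $[0,u]$, the function $\log g_u$ has the same average over $[0,u\vee v]$ as over $[0,v]$. Hence, by Jensen's inequality and (\ref{delta}),
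\begin{align*}
\lambda(u\vee v)&=\frac1v\int_0^v\log\frac{g_u}{M_u}-\beta-\log\frac M{M_u}+\frac{\delta(u)}{u\vee v}\\
&\leq\log c_u(v)-\beta+\delta(u)\Big(\frac1{u\vee v}-1\Big).
\end{align*}
The last term is nonnegative, and $g_u\leq g(u)$. Therefore
\begin{equation}\label{Jbound}
J(u\vee v)\leq g_u(v)\big(\log c_u(v)-\beta\big)^++g(u)\delta(u)\Big(\frac1{u\vee v}-1\Big).
\end{equation}
Integration by parts gives
$$
\int_0^1J(u\vee v)\,dK_0(v)=\int_u^1(-J')K_0,\qquad
\int_0^1\Big(\frac1{u\vee v}-1\Big)dK_0(v)=\int_u^1\frac{K_0(v)}{v^2}\,dv=\frac{L_0(u)}u .
$$
Integrating (\ref{Jbound}) against $dK_0(v)$ and applying Lemma \ref{modelineq} to $g_u$, we obtain (\ref{tail}).

\smallskip
{\it Step 3. Integration against $d\sigma$.} By Lemma \ref{quantile}, the measure on $[0,1)$ with an atom $\sigma(0+)$ at $0$ and density $\sigma'$ on $(0,1)$ is nonnegative, and it gives mass $\sigma(v)$ to $[0,v]$. Integrate (\ref{tail}) against this measure. By Tonelli's theorem and $\sigma L_0=L$,
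\begin{equation}\label{upper}
\int_0^1(-J')\sigma K_0\leq\gamma\int_0^1(-g')L+\int_0^1\rho\,\sigma' .
\end{equation}
Almost everywhere on $(0,u_0)$ we have $-J'\geq-g\lambda'=g\delta/u^2$. Thus $(-J')uL_0\geq\rho$ a.e. on $(0,1)$. Multiplying (\ref{Ksigma}) by $-J'$ and integrating, we get
\begin{equation}\label{lower}
\int_0^1(-J')K+\int_0^1\rho\,\sigma'\leq\int_0^1(-J')\sigma K_0 .
\end{equation}
Finally, $\int_0^1\rho\,\sigma'\leq\sigma(u_0)\sup\rho<\infty$. So (\ref{upper}) and (\ref{lower}) yield (\ref{goal}).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{closure}]
Put $r=r_1+\cdots+r_n$. Fix $t$ with $F:=F_W(t)>0$, and write $H=H_W(t)$ and $D=D_W(t)$. If $r<\infty$, let $\gamma:=F^{1/r}$ and $\beta_k:=r_k(\gamma-1-\log\gamma)$. If $r=\infty$, let $\gamma:=1$ and $\beta_k:=0$. In both cases $(\gamma,\beta_k)$ is $r_k$-admissible for each $k$.

For $0\leq k\leq n$, let $\mathcal F_k$ be the $\sigma$-field generated by $X_1,\ldots,X_k$, and put
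$$
W_k:=E[W\mid\mathcal F_k],\qquad f_k:=P(W<t\mid\mathcal F_k),\qquad h_k:=E[(t-W)^+\mid\mathcal F_k].
$$
We claim that for $1\leq k\leq n$, almost surely,
\begin{equation}\label{step}
E[h_k\log f_k\mid\mathcal F_{k-1}]\leq h_{k-1}\log f_{k-1}+\beta_kh_{k-1}+\gamma E[(W_{k-1}-W_k)f_k\mid\mathcal F_{k-1}].
\end{equation}
On $\{f_{k-1}=0\}$ all the terms vanish. Fix values of $X_1,\ldots,X_{k-1}$ for which $f_{k-1}>0$ and $W$ is conditionally integrable, and drop them from the notation. Thus $W=\varphi(X_k,Z)$ with $Z=(X_{k+1},\ldots,X_n)$. By monotonicity, the set $I$ of those $x$ for which $\varphi(x,Z)$ is integrable is an interval, and $P(X_k\in I)=1$. For $x\in I$ put
$$
\xi(x):=E[\varphi(x,Z)],\qquad f(x):=P(\varphi(x,Z)<t),\qquad h(x):=E[(t-\varphi(x,Z))^+].
$$
The function $\xi$ is nondecreasing and convex, so $\xi(X_k)\in\C_{r_k}$ by Lemma \ref{convex}. The functions $f$ and $h$ are nonincreasing, and $h=0$ wherever $f=0$.

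Let $x<y$ be points of $I$. Then $\varphi(y,z)-\varphi(x,z)$ is nondecreasing in $z$, while $\one_{\{\varphi(x,z)<t\}}$ is nonincreasing in $z$. An integrable nondecreasing function and a bounded nonincreasing function of independent variables have nonpositive covariance (Harris' inequality; see \cite{EPW67}). Hence
$$
h(x)-h(y)\leq E\big[(\varphi(y,Z)-\varphi(x,Z))\one_{\{\varphi(x,Z)<t\}}\big]\leq f(x)\,(\xi(y)-\xi(x)).
$$
Let $q:(0,1)\to I$ be the quantile function of $X_k$. Lemma \ref{functional}, applied with $r_k$ in place of $r$ to the functions $\xi\circ q$, $f\circ q$ and $h\circ q$, now gives (\ref{step}).

Put $A_k:=E[h_k\log f_k]\in[-\infty,0]$. Then $A_0=H\log F$ and $A_n=0$. Taking expectations in (\ref{step}), we obtain
$$
A_k\leq A_{k-1}+\beta_kH+\gamma E[(W_{k-1}-W_k)\one_{\{W<t\}}].
$$
Using these inequalities for $k=n,n-1,\ldots,1$, we find
$$
0\leq H\log F+(\beta_1+\cdots+\beta_n)H+\gamma D .
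$$
If $r=\infty$, this reads $D\geq\psi_\infty(F)H$. If $r<\infty$, then $\beta_1+\cdots+\beta_n=r(\gamma-1)-\log F$, and so $D\geq r(\gamma^{-1}-1)H=\psi_r(F)H$. In both cases $W$ satisfies (\ref{CD}).
\end{proof}

\section{Proof of Theorem \ref{main}}

The following two lemmas show that every variable of index $r$ belongs to $\C_r$.

\begin{lem}\label{compound}
In case (a), $X\in\C_r$.
\end{lem}

\begin{proof}
For each positive integer $j$, $X$ is distributed as a sum of $j$ independent variables of type (a) with shape $r/j$. By Theorem \ref{closure} we may therefore assume that $r\leq1$. Apart from the trivial case $X=0$, we may also assume that $p<1$ and, by scaling, that $E[Y_1]=1$. Put
$$
m:=E[X]=E[N],\qquad\pi_k:=P(N=k),\qquad S_k:=Y_1+\cdots+Y_k,\qquad a_k(t):=P(S_k<t).
$$

{\it Step 1. The sequence $a_k(t)^{1/k}$, $k\geq1$, is nonincreasing.} This fact is due to Esary, Marshall and Proschan \cite{EMP73}, and we recall the short proof. Clearly $a_2\leq a_1^2$. If $k\geq2$ and $a_k^{(k-1)/k}\leq a_{k-1}$ on $\mathbb R$, then
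$$
a_{k+1}(t)=E[a_k(t-Y_1)]\leq a_k(t)^{1/k}E[a_{k-1}(t-Y_1)]=a_k(t)^{(k+1)/k}.
$$

{\it Step 2. Comparison with a geometric sequence.} Fix $t$ with $0<F<1$, where $F=F_X(t)$, and write $a_k=a_k(t)$. Then $t>0$, $a_0=1$ and $F=\sum_k\pi_ka_k\in[\pi_0,1)$. So there is $\theta\in[0,1)$ with
$$
F=\sum_{k\geq0}\pi_k\theta^k=\Big(1+\frac{m(1-\theta)}r\Big)^{-r},\quad\text{that is,}\quad\psi_r(F)=m(1-\theta).
$$
By Step 1, once $a_k-\theta^k$ is negative it stays negative. Also $\sum_k\pi_k(a_k-\theta^k)=0$. Hence there is $j$ such that $a_k\geq\theta^k$ for $k<j$ and $a_k\leq\theta^k$ for $k\geq j$. For every nondecreasing sequence $(b_k)$ with $(\pi_kb_k)$ bounded, it follows that
\begin{equation}\label{cross}
\sum_{k\geq0}\pi_kb_k(a_k-\theta^k)=\sum_{k\geq0}\pi_k(b_k-b_j)(a_k-\theta^k)\leq0 .
\end{equation}
As $r\leq1$, the ratio $\pi_{k+1}/\pi_k=(1-p)(k+r)/(k+1)$ is less than $1$ and is nondecreasing in $k$. So (\ref{cross}) applies to $b_k=1/\pi_k$ and to $b_k=P(N>k)/\pi_k=\sum_{i\geq1}\pi_{k+i}/\pi_k$.

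Let $T:=\min\{k:S_k\geq t\}$. Then $T$ is independent of $N$, and $P(T>k)=a_k$. The two choices of $(b_k)$ give
\begin{equation}\label{T}
E[T]\leq\frac1{1-\theta},\qquad E[\min\{N,T\}]\leq\sum_{k\geq0}P(N>k)\theta^k=\frac{1-F}{1-\theta}.
\end{equation}

{\it Step 3. Verification of (\ref{CR}).} By Wald's identity, $t\leq E[S_T]=E[T]\leq1/(1-\theta)$. We have $(X-t)^+\geq\sum_kY_k\one_{\{T<k\leq N\}}$, and $Y_k$ is independent of the event $\{T<k\leq N\}$. By (\ref{T}),
$$
R_X(t)\geq E[(N-T)^+]\geq m-\frac{1-F}{1-\theta}=\frac{\chi_r(F)}{1-\theta}\geq t\,\chi_r(F).
$$
Since $X\geq0$, we have $H_X(t)\leq tF$, and (\ref{CR}) follows.
\end{proof}

\begin{lem}\label{others}
In cases (b), (c) and (d), $X\in\C_r$.
\end{lem}

\begin{proof}
(b) Let $m=E[X]$ and fix $t$ with $F_X(t)>0$, so that $t>0$. We omit $X$ and $t$ from the notation. Letting $s\uparrow t$ in the definition of NWUE gives $R\geq m(1-F)$. Since $X\geq0$, we have $D\leq mF$. Thus $FR\geq(1-F)D$, and (\ref{DHR}) yields $D\geq(1-F)(H+D)$. Equivalently, $D\geq(F^{-1}-1)H=\psi_1(F)H$.

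(c) The variable $Z=-L_0'(U)$ has mean zero, and $-L_0'$ is continuous and strictly increasing. At $t=-L_0'(u)$, $0<u<1$, we have
$$
F_Z(t)=u,\qquad D_Z(t)=L_0(u),\qquad H_Z(t)=L_0(u)-uL_0'(u)=K_0(u).
$$
By (\ref{model}), $Z$ satisfies (\ref{CD}) with equality. Let $\eta(u)=u^{1/r}$ if $r<\infty$, and $\eta(u)=\log u$ if $r=\infty$. Then $\eta(U)$ is an increasing affine function of $Z$, so $\eta(U)\in\C_r$.

The variable $X$ is distributed as $\xi(\eta(U))$, where
$$
\xi(y):=\min\{x:G(x)>0,\ \eta(G(x))\geq y\},\quad y\in\eta((0,1)).
$$
This function is nondecreasing, and it is convex because $\eta\circ G$ is concave on $\{G>0\}$. Lemma \ref{convex} gives $X\in\C_r$.

(d) The class $\C_\infty$ is closed under limits in $L^1$. Indeed, (\ref{CR}) passes to the limit $X$ at the continuity points of $F_X$, and then holds at the other points by left continuity.

Let $N$ be Poisson with mean $\mu$. The variables $N_j=NB(j,j/(j+\mu))$ have mean $\mu$ and converge to $N$ in distribution. So they can be coupled with $N$, independently of the $Y_i$, in such a way that $E|N_j-N|\to0$. Then $E|S_{N_j}-S_N|=E[Y_1]\,E|N_j-N|\to0$. By Lemma \ref{compound} and the inclusion $\C_j\subset\C_\infty$, every compound Poisson variable with nonnegative integrable summands is in $\C_\infty$. Normal variables are in $\C_\infty$ by (c).

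By the L\'evy--It\^o decomposition, a variable as in (d) is an $L^1$ limit of sums of a (possibly degenerate) normal variable and an independent compound Poisson variable of this kind. These sums are in $\C_\infty$ by Theorem \ref{closure}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
By Lemmas \ref{compound} and \ref{others}, $X_i\in\C_{r_i}$ for every $i$. Theorem \ref{closure} gives $W\in\C_r$, which is (\ref{allt}).

If $W$ is constant, (\ref{mean}) and (\ref{kappa}) are trivial. Otherwise put $m=E[W]$. Then $P(W<t)>0$ for every $t\geq m$, and (\ref{allt}) with $t=m$ gives (\ref{mean}). If $W\geq0$ and $t=\kappa m$ with $\kappa\geq1$, then $\nu:=E[W\mid W<t]$ satisfies $0\leq\nu<\kappa m$. Hence
$$
\frac{m-\nu}{\kappa m-\nu}\leq\frac1\kappa,
$$
and (\ref{allt}) gives (\ref{kappa}).

It remains to prove sharpness, for which we use the extremal family of \cite{GTH23}. If $r<\infty$, take $X_i=NB(r_i,p)$ with a common $p\in(0,1)$, and $W=X_1+\cdots+X_n$. Then $W$ is distributed as $NB(r,p)$, and at $t=1$ both sides of (\ref{allt}) equal $p^r$. If $p>\kappa r/(\kappa r+1)$, then $\kappa E[W]<1$ and $P(W\leq\kappa E[W])=p^r$. Letting $p\downarrow\kappa r/(\kappa r+1)$ shows that the constant in (\ref{kappa}) is best possible, and $\kappa=1$ does the same for (\ref{mean}).

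If $r_i=\infty$ for some $i$, let $X_i$ be Poisson with mean $\mu$, let the other variables be zero, and let $W$ be their sum. At $t=1$ both sides of (\ref{allt}) equal $e^{-\mu}$. As $\mu\uparrow1/\kappa$, we have $P(W\leq\kappa E[W])=e^{-\mu}\to e^{-1/\kappa}$.
\end{proof}

\end{document}
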